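# Rigidity and Complexity of Iso-Riemannian Barycentres on Learned Data Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iso-Riemannian geometry reparametrizes the geodesics of a learned metric by Euclidean arc length. Its barycentres are zeros of a vector field, and their uniqueness and computation were understood only on curves. We treat higher dimensions for Euclidean pullback metrics. Our main result is a rigidity theorem: for any smooth diffeomorphism $\varphi$ of $\mathbb R^d$ with $d\ge2$, every data set in $\mathbb R^d$ has a unique iso-barycentre if and only if $\varphi$ is affine. The same condition is equivalent to the existence of a continuous choice of iso-barycentre, and to iso-monotonicity of all iso-barycentre fields. On learned submanifolds of dimension at least two, each of these properties forces the iso-connection to be linear.

We then give a convergence theory that avoids iso-monotonicity. For bi-Lipschitz decoders with bounded second derivative, it is governed by the number $m$ of latent principal components whose standard deviation exceeds an explicit threshold. If $m=0$, the iso-barycentre is unique and iso-Riemannian descent converges linearly. In general, an approximate iso-barycentre can be found at a cost that is polylogarithmic for $m=1$ and exponential only in $m$. For flows given by circuits, the problem is PPAD-hard already for three points on a surface. Finally, iso-$K$-means can cycle on four points in the plane.

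## 1 Introduction

A normalizing flow $\varphi:\mathbb R^d\to\mathbb R^d$ equips data space with a flat Riemannian metric whose geodesics, logarithms and barycentres are explicit [6, 7]. These geodesics can follow the data well while their Euclidean speed varies greatly. Iso-Riemannian geometry corrects the speed [8], and Diepeveen and Weber [9] recently built a first-order optimization theory on it.

Their theory has two parts. The function-based part works in every dimension. The vector field part is needed for problems that come without an objective, chiefly the *iso-barycentre* problem
$$\frac1n\sum_{i=1}^n\log^{\rm iso}_{\bar x}(x^i)=0. \tag{1}$$
On one-dimensional manifolds they show that the associated field is strongly iso-monotone and iso-Lipschitz. The solution is then unique, and iso-Riemannian descent (IRD) finds it at a linear rate. In higher dimensions they observe linear convergence numerically, but leave open whether (1) has a unique solution, whether its field is iso-monotone, and whether the resulting iso-$K$-means algorithm converges. They also suspect that their conditions may be too restrictive there, and ask for a higher-dimensional theory.

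We answer these questions for Euclidean pullback structures. The Riemannian barycentre of such a structure is always unique and depends smoothly on the data, so one might expect the same of its isometrized version for sufficiently regular flows. We show instead that on $\mathbb R^d$, $d\ge2$, *every* non-affine flow has data sets with several iso-barycentres. Guarantees must therefore involve the data, and we identify the covariance spectrum as the quantity that provides them.

### 1.1 Contributions

**Rigidity of the vector field perspective.** For $d\ge2$, we prove that four well-posedness properties of $(\mathbb R^d,(\cdot,\cdot)^\varphi)$ are each equivalent to $\varphi$ being affine (Theorem 2). They are uniqueness of iso-barycentres, existence of a continuous selection, iso-monotonicity of the barycentre fields, and the existence of uniformly well-conditioned iso-monotone fields with arbitrary zeros. No growth or derivative bounds on $\varphi$ are assumed.

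On a learned submanifold of dimension at least two, each property confines the induced Euclidean metric, up to a conformal factor, to a finite-dimensional family (Theorem 1). For a non-affine bi-Lipschitz flow of $\mathbb R^d$, the number of iso-barycentres is unbounded (Theorem 3).

**Convergence from a covariance perspective.** For bi-Lipschitz decoders with bounded second derivative, IRD converges globally and linearly when the largest standard deviation of the latent data is below a dimension-free threshold. Beyond it, we give a globally convergent method whose cost is exponential only in the number of large principal components (Theorem 4).

Conversely, one additive coupling layer can approximate any smooth fixed point problem on a ball by an iso-barycentre problem (Theorem 5). This gives PPAD-hardness and a deterministic query lower bound with an exponent of the same order (Corollary 1). We also show that iso-$K$-means need not converge (Proposition 2).

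### 1.2 Outline

Section 2 expresses the iso-manifold mappings in latent coordinates. Section 3 contains the rigidity results, and Section 4 the algorithms and lower bounds. Section 5 concludes. Related work is discussed in Appendix A, and all proofs are in Appendices B and C.

## 2 Preliminaries

### 2.1 Learned data manifolds

Let $\varphi$ be a smooth diffeomorphism of $\mathbb R^d$. As in [9], a *learned data manifold* is a set $\mathcal M=\varphi^{-1}(E)$ with the pullback metric, where $E$ is a $k$-dimensional affine subspace. The case $k=d$ is allowed. We identify $E$ with $\mathbb R^k$ and call $G=\varphi^{-1}|_E$ the *decoder*.

We work in these latent coordinates. Geodesics are then straight lines and Levi-Civita parallel transport is the identity. We write $|u|$ and $u\cdot v$ for the latent norm and inner product. The ambient $\ell^2$-structure becomes
$$g_z(u,v)=(DG(z)u,DG(z)v)_2,\qquad |u|_z=g_z(u,u)^{1/2}.$$
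Since $G$ is proper, every latent ray has infinite $g$-length. Every affine plane in $\mathbb R^k$ is again a learned data manifold, and its mappings are the restricted ones.

### 2.2 Iso-Riemannian geometry

For $z\ne y$, the iso-distance and iso-logarithm of [8, 9] are
$$d^{\rm iso}(z,y)=\int_0^1|y-z|_{z+t(y-z)}\,dt,\qquad \log^{\rm iso}_z y=w(z,y)(y-z),\qquad w(z,y)=\frac{d^{\rm iso}(z,y)}{|y-z|_z}.$$
The weight $w$ extends continuously by $w(z,z)=1$. The map $\log^{\rm iso}_z$ is a bijection, with inverse $\exp^{\rm iso}_z$. Iso-parallel transport from $z$ to $z'$ is multiplication by
$$\tau(z,z')=\frac{|z'-z|_z}{|z'-z|_{z'}},\qquad \tau(z,z)=1,$$
and the iso-connection is $\nabla^{\rm iso}_u\xi=\partial_u\xi+(\partial_u\log|u|_{(\cdot)})\,\xi$.

A vector field $\xi$ is *$\alpha$-strongly iso-monotone* if, for all $z\ne z'$,
$$g_{z'}\Big(\xi_{z'}-\tau(z,z')\xi_z,\ \frac{z'-z}{|z'-z|_{z'}}\Big)\ge\alpha\,d^{\rm iso}(z,z'). \tag{2}$$
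It is *iso-monotone* if this holds with $\alpha=0$. It is *iso-$L$-Lipschitz* if $|\xi_{z'}-\tau(z,z')\xi_z|_{z'}\le L\,d^{\rm iso}(z,z')$ for all $z\neq z'$.

### 2.3 Iso-barycentres

A *data set* is a finite nonempty list $y_1,\dots,y_n\in\mathbb R^k$. Put
$$V(z)=\frac1n\sum_i\log^{\rm iso}_z y_i,\qquad T(z)=\frac{\sum_iw(z,y_i)\,y_i}{\sum_iw(z,y_i)}.$$
The iso-barycentres are the zeros of $V$, or equivalently the fixed points of $T$. They exist by Brouwer's theorem. We call $-V$ the *iso-barycentre field*. IRD for this field is the iteration $z\mapsto\exp^{\rm iso}_z(rV(z))$. A point with $|V(z)|_z\le\varepsilon$ is an *$\varepsilon$-iso-barycentre*; this is the stopping criterion used in [9].

## 3 Rigidity of the vector field perspective

We study four properties that hold in Euclidean space and on every one-dimensional learned manifold.

**Definition 1** (Well-posedness properties).

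- **(P1)** Every data set has exactly one iso-barycentre.
- **(P2)** For every $n$, some continuous map $\mathcal M^n\to\mathcal M$ assigns to each data set one of its iso-barycentres.
- **(P3)** Every iso-barycentre field is iso-monotone.
- **(P4)** There are $\alpha,L>0$ such that every point of $\mathcal M$ is a zero of some $\alpha$-strongly iso-monotone and iso-$L$-Lipschitz vector field.

Property (P4) does not refer to barycentres. It asks that the convergence theorem for IRD [9, Thm. 5] be applicable with fixed constants wherever the solution lies.

### 3.1 Uniqueness forces a linear connection

It suffices to work in latent planes. The first step turns uniqueness into a family of linear inequalities.

**Lemma 1** (Separation). *Let $k=2$ and let $z_1,\dots,z_J$ be distinct. Then one of the following holds.*

1. *There are linear functionals $\ell_1,\dots,\ell_J$, not all zero, with $\sum_j\ell_j(\log^{\rm iso}_{z_j}y)\ge0$ for all $y$.*
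2. *For all vectors $\xi_1,\dots,\xi_J$ there is a data set of distinct points with $\sum_i\log^{\rm iso}_{z_j}y_i=\xi_j$ for every $j$.*

*For two points $z\neq z'$, the first alternative gives a functional $\ell\ne0$ and a number $\lambda>0$ such that*
$$\ell(\log^{\rm iso}_zy)\ge\lambda\,\ell(\log^{\rm iso}_{z'}y)\quad\text{for all }y. \tag{3}$$

Next we test (3) on distant data. Without growth bounds, the dependence of $d^{\rm iso}(z,y)$ on $z$ for a distant $y$ can be very irregular. The key observation is that a suitable average over $y$ always converges to a seminorm in homogeneous coordinates. Call a seminorm on $\mathbb R^2\times\mathbb R$ *normalized* if its maximum on the unit sphere is $1$, and abbreviate $N(z,1)$ to $N(z)$.

**Lemma 2** (Data at infinity). *Let $k=2$. For every unit vector $u$ there are a normalized seminorm $N_u$ with $N_u(u,0)=0$ and compactly supported finite positive measures $\mu_j$ such that*
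$$\int\log^{\rm iso}_zy\,d\mu_j(y)\longrightarrow N_u(z)\,\frac{u}{|u|_z}\qquad\text{for every }z.$$
*If the condition number of $DG$ is bounded, one can take $N_u(z)=1$ for all $z$.*

Comparing opposite directions then eliminates the unknown seminorms.

**Lemma 3** (Trivial holonomy). *Let $k=2$, and suppose that every pair $z\ne z'$ satisfies (3) for some $\ell\ne0$ and $\lambda>0$. Then*
$$\tau(z_1,z_2)\,\tau(z_2,z_3)\,\tau(z_3,z_1)=1\quad\text{for all }z_1,z_2,z_3. \tag{4}$$

A field $K$ of symmetric bilinear forms on $\mathbb R^k$ is a *Killing tensor* if $K_{z+tu}(u,u)=K_z(u,u)$ for all $z,u,t$.

**Theorem 1** (Rigidity on learned manifolds). *Let $\mathcal M$ be a learned data manifold of dimension $k\ge2$ that has one of the properties (P1)–(P4). Then*
$$g=c^2K,$$
*where $c$ is a smooth positive function and $K$ is a Killing tensor. The entries of $K$ are polynomials of degree at most two, and the iso-connection is the flat linear connection $\nabla^{\rm iso}_u\xi=c^{-1}\partial_u(c\,\xi)$.*

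**Remark 1.** Non-trivial examples exist when $k<d$. The helicoid $G(z)=(\sinh z_1\cos z_2,\ \sinh z_1\sin z_2,\ z_2)$ is a learned data manifold in $\mathbb R^3$ with $g=\cosh^2(z_1)I$. The first component of $V(z)=0$ says that $\sinh z_1$ is the mean of the corresponding values over the data. The weights do not depend on $z_2$, so the second component determines $z_2$. Hence (P1) holds.

### 3.2 Rigidity on the ambient space

When $k=d$, the metric $g$ is flat and complete. This rules out all non-trivial cases of Theorem 1.

**Proposition 1.** *Let $d\ge2$ and let $G$ be a smooth diffeomorphism of $\mathbb R^d$ with $g=c^2K$, where $c$ is smooth and positive and $K$ is a Killing tensor. Then $G$ is affine.*

**Theorem 2** (Rigidity on $\mathbb R^d$). *Let $d\ge2$, let $\varphi$ be a smooth diffeomorphism of $\mathbb R^d$, and let $\mathcal M=\mathbb R^d$. Then each of (P1)–(P4) holds if and only if $\varphi$ is affine.*

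For well-conditioned decoders, uniqueness fails as badly as it can.

**Theorem 3** (Arbitrarily many iso-barycentres). *Let $k\ge2$. Suppose that the condition number of $DG$ is bounded and that the forms $g_z$ are not all proportional. Then for every $J$ some data set has at least $J$ iso-barycentres. In particular, this holds on $\mathcal M=\mathbb R^d$, $d\ge2$, for every smooth non-affine bi-Lipschitz $\varphi$.*

**Remark 2.** Diepeveen and Weber ask whether the iso-monotonicity ratio, measured from an iso-barycentre, can be negative. It can whenever the conclusion of Theorem 1 fails, for instance for their river and banana diffeomorphisms on $\mathbb R^2$. Indeed, by Lemma 3 some pair $z,z'$ in some plane then violates (3). Lemma 1 gives a data set with $V(z)=0$ and $V(z')$ a positive multiple of $z'-z$. In particular, the one-dimensional hypothesis indicated in the title of [9, Thm. 7] is necessary for that result.

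## 4 Convergence from a covariance perspective

Section 3 shows that regularity of the flow alone gives no guarantee of uniqueness. We now combine regularity with information about the data. Assume that for all $z,u,v$,
$$|u|\le|u|_z\le\kappa|u|,\qquad\|D^2G(z)[u,v]\|_2\le b\,|u||v|. \tag{5}$$
Put $\Lambda=6\kappa^2b$. Let $\sigma_1^2\ge\dots\ge\sigma_k^2$ be the eigenvalues of the covariance matrix $\Sigma$ of the latent data.

**Definition 2** (Active dimension). The *active dimension* of a data set is $m=\#\{j:\Lambda\sigma_j>1/2\}$.

### 4.1 Computing iso-barycentres

**Theorem 4** (Convergence in any dimension). *Assume (5).*

1. *If $\Lambda\sigma_1<1$, the iso-barycentre $\bar z$ is unique. For every starting point and every step size $0<r\le\kappa^{-2}$, IRD satisfies*
$$|z^{(t+1)}-\bar z|\le\big(1-r\kappa^{-2}(1-\Lambda\sigma_1)\big)\,|z^{(t)}-\bar z|.$$
2. *For any data set and any $\varepsilon>0$, put $\chi=2+\kappa^3\sigma_1(1+\Lambda\sigma_1)/\varepsilon$. A deterministic algorithm finds an $\varepsilon$-iso-barycentre using the following number of evaluations of the $n$ iso-logarithms:*
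$$O(\log\chi)\ \text{ if }m=0,\qquad O(\log^2\chi)\ \text{ if }m=1,\qquad\chi^{O(m)}\ \text{ if }m\ge2.$$

*All implied constants are absolute.*

**Remark 3.** The bounds do not involve $k$, $d$ or the diameter of the data. A large sample from the latent standard Gaussian has $\sigma_1\approx1$ and diameter at least of order $\sqrt k$. Part 1 therefore covers data on which the flow is far from linear. Part 2 needs neither uniqueness nor any form of monotonicity.

### 4.2 Universality and hardness

The change between $m=1$ and $m=2$ belongs to the problem itself.

**Theorem 5** (Universality). *For every $k\ge2$ there is a constant $C_k$ with the following property. Let $F:\mathbb R^k\to\mathbb R^k$ be smooth, with $|F|\le1$ and support in $\{|z|\le2\}$. Let $\nu\ge\max(1,\operatorname{Lip}F)$ and $R\ge C_k$. Take as data the $k+1$ vertices of a regular simplex inscribed in $\{|y|=R\}$.*

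*Then there is a flow $\varphi(z,z')=(z,z'-h(z))$ on $\mathbb R^{3k+2}$ whose learned manifold $\varphi^{-1}(\mathbb R^k\times\{0\})$ satisfies*
$$\sup_{z\in\mathbb R^k}\big|V(z)-(F(z)-z)\big|\le C_k/R.$$
*Condition (5) holds with $\kappa=2$ and $b=C_k(\nu+\|D^2F\|_\infty/R)$. The value $h(z)$ is an explicit function of $z$ and $F(z)$.*

**Corollary 1** (Lower bounds).

1. *Finding an $\varepsilon$-iso-barycentre of three points on a two-dimensional learned manifold in $\mathbb R^8$ is PPAD-hard, even with $\kappa=2$. Here the flow is given by a circuit that evaluates it, its inverse and their Jacobians to the requested precision. The data, $b$ and $1/\varepsilon$ are given in binary.*
2. *Fix $m\ge2$. There are instances with active dimension $m$, with $\kappa=2$ and $b=O_m(1)$, and with arbitrarily large $\chi$, on which every deterministic algorithm needs $\Omega_m(\chi^{(m-1)/3})$ evaluations of $\varphi$, $\varphi^{-1}$ or their derivatives in the worst case.*

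**Remark 4.** Iso-logarithms can be approximated by quadrature at polynomial cost, so the exponent in Theorem 4 has the right order in $m$. The threshold in its first part is also correct up to an absolute constant. To see this, take $k=2$, a fixed $F$ that equals $\pm e_1$ near $\pm e_1$, and a large fixed $R$. Brouwer's theorem then gives an iso-barycentre near each of $\pm e_1$.

**Remark 5.** Corollary 1 makes precise the lack of a function-based formulation noted in [9]. A polynomial-time reduction of (1) to a local search problem in PLS would imply $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

### 4.3 Implications for clustering

Iso-$K$-means [9, Alg. 2] starts from the Riemannian $K$-means solution. It alternates between assigning points by iso-distance and replacing centroids by iso-barycentres. It can fail even when each of these steps is uniquely determined.

**Proposition 2** (Iso-$K$-means can cycle). *There are a smooth area-preserving diffeomorphism of $\mathbb R^2$ and four data points on which iso-$2$-means alternates forever between two different partitions. No ties occur, and every cluster has a unique iso-barycentre.*

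## 5 Conclusions

For Euclidean pullback structures on $\mathbb R^d$, $d\ge2$, iso-barycentres are well posed for all data only when isometrization changes nothing. For regular flows, the covariance of the data replaces iso-monotonicity as the source of guarantees. The number of large principal components separates a contractive regime, an efficiently solvable regime and a PPAD-hard regime.

Several questions remain. Theorems 1–3 produce data sets with several iso-barycentres, but do not say how common such data sets are. For $k<d$, Theorem 1 is a necessary condition, and we have not classified the factors $c$ that give uniqueness. Finally, our argument uses that the latent space is a complete affine space. It does not cover curved latent metrics such as those of [3].

## A Related work

**Barycentres on manifolds.** The closest work is [9], which introduces iso-barycentres and proves their existence and, in dimension one, their uniqueness. Equation (1) is the analogue of the exponential barycentre of an affine connection [11, 18]. For Riemannian barycentres, uniqueness holds under non-positive curvature or for data in a sufficiently small ball [1, 14]. Theorem 4 is a result of the second kind, with the covariance in place of the radius.

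**Rigidity of non-linear connections.** Ivanov and Lytchak [13] prove that Busemann convexity forces the connection of a Finsler metric to be linear. Theorem 1 has a conclusion of the same type. Their argument is local and uses Jacobi fields. Ours is necessarily global, since by Theorem 4 concentrated data always have a unique iso-barycentre for regular flows.

**Classical tools.** The polynomial form of Killing tensors on flat space is classical [19]. The proof of Proposition 1 uses the standard length–volume method of conformal geometry, and the proof of Lemma 3 uses the classical argument that one-sided cluster sets agree outside a countable set. The map $T$ is a Weiszfeld-type iteration [20], and Theorem 4 applies Lyapunov–Schmidt reduction to it. Theorem 5 places Nash's spirals [17] in an additive coupling layer [10]. The hardness of Brouwer fixed points is due to [4, 5, 12].

## B Supplementary material to Section 3

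### B.1 Proofs of the results in Section 3.1

**Proof of Lemma 1.** Put $\Phi(y)=(\log^{\rm iso}_{z_j}y)_{j\le J}\in\mathbb R^{2J}$, and suppose that the first alternative fails. Then the image of $\Phi$ lies in no closed half-space bounded by a hyperplane through $0$. So it generates $\mathbb R^{2J}$ as a convex cone, and it lies in no affine hyperplane.

The map $\Phi$ is continuous, and it is smooth on the connected dense set $\mathbb R^2\setminus\{z_1,\dots,z_J\}$. The ranges of $D\Phi$ on this set therefore span $\mathbb R^{2J}$. Hence $S(y_1,\dots,y_{2J})=\sum_i\Phi(y_i)$ is a submersion on a nonempty open set $O$, and $S(O)$ contains a ball $B(a,\eta)$.

Write $-a=\sum_lt_l\Phi(y_l')$ with $t_l\ge0$. For an integer $q$, the list with $\lfloor qt_l\rfloor$ copies of each $y'_l$ has $\Phi$-sum $-qa+e_q$, where $e_q$ is bounded. Given $\xi=(\xi_j)$, the point $a+(\xi-e_q)/q$ lies in $B(a,\eta)$ for large $q$. Adding $q$ copies of a preimage in $O$ gives a list with $\Phi$-sum $\xi$.

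Take $q\ge3$. Two coinciding entries can then be separated by moving one slightly and compensating within a copy that contains neither. Repeating this makes all entries distinct.

For two points, write the first alternative as $\ell(\log^{\rm iso}_zy)\ge\ell'(\log^{\rm iso}_{z'}y)$. If one functional vanished, the other would have constant sign and would vanish too. So both are nonzero. Since $w>0$, the half-plane $\{\ell'(y-z')>0\}$ lies in $\{\ell(y-z)>0\}$. This forces $\ell'=\lambda\ell$ with $\lambda>0$. ∎

**Proof of Lemma 2.** Choose orthonormal coordinates with $u=e_1$. For an integer $j\ge1$ and $R>4j^2$, consider the triangle
$$\Omega=\{y:\ |y_2|\le2j+y_1/j,\ \ y_1\le R\}.$$
It contains the disc of radius $j$ about $0$. Call $y\in\Omega$ *far* if $|y|>4j^2$. Far points satisfy $y/|y|=u+O(1/j)$. Below, implied constants may depend on a fixed point $z$ with $|z|\le j/2$, but not on $j$ or $R$.

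Let $\omega_z$ be the angle measure on $\partial\Omega$ as seen from $z$. Its density with respect to arc length is $(y-z)\cdot\mathbf n/|y-z|^2$, where $\mathbf n$ is the outer normal. Since $y\cdot\mathbf n\ge j$ and $|y|\ge j$ on $\partial\Omega$, we have $d\omega_z=(1+O(1/j))\,d\omega_0$. Polar coordinates about $z$ give
$$\int_{\partial\Omega}d^{\rm iso}(z,y)\,d\omega_z(y)=\int_\Omega\frac{|y-z|_y}{|y-z|^2}\,dy. \tag{6}$$

Define a seminorm on $\mathbb R^2\times\mathbb R$ by
$$P_j(z,s)=\int_{y\ \rm far}\frac{|sy-z|_y}{|y|^2}\,dy,$$
and let $Z_j$ be its maximum on the unit sphere. In polar coordinates, $P_j(0,1)$ is an integral over directions of $g$-lengths of radial segments. All rays have infinite length, so for fixed $j$ we have $Z_j\to\infty$ as $R\to\infty$.

The points that are not far contribute a bounded amount to both sides of (6) and to $\int|\log^{\rm iso}_zy|\,d\omega_0$. For fixed $j$, this bound is uniform in $R$ and in $|z|\le j/2$. Choose $R$ so that $Z_j$ exceeds $j$ times the bound, and set $\mu_j=\omega_0/Z_j$. Along a subsequence, $P_j/Z_j$ converges to a normalized seminorm $N_u$. By (6),
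$$\int_{y\ \rm far}d^{\rm iso}(z,y)\,d\mu_j=(1+O(1/j))\,\frac{P_j(z,1)}{Z_j}+O(1/j)\longrightarrow N_u(z).$$
For far $y$, the vector $(y-z)/|y-z|_z$ tends uniformly to $u/|u|_z$. This proves the limit formula.

For far $y$, the triangle inequality also gives
$$|u|_y\le\frac{|y|_y}{4j^2}+O(1/j)\,(|e_1|_y+|e_2|_y).$$
Integrating yields $P_j(u,0)=O(Z_j/j)$, so $N_u(u,0)=0$. If the condition number is bounded, then $|e_i|_y=O(|y|_y/j^2)$ for $i=1,2$. Hence $N_u(e_i,0)=0$ and $N_u(z,s)=|s|$. ∎

**Proof of Lemma 3.** We use the following fact.

> (F) Let $A,B$ be nonzero seminorms on $\mathbb R^2$. If $A(s,1)B(t,1)-B(s,1)A(t,1)$ has the same weak sign for all $s<t$, then $A$ and $B$ are proportional.

If $A$ and $B$ share a nonzero null vector, this is clear. Otherwise $A+B$ is a norm, and $t\mapsto\frac{A}{A+B}(t,1)$ is monotone. It has the same limit $\frac A{A+B}(1,0)$ at $+\infty$ and at $-\infty$, so it is constant. This proves (F).

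*Step 1: inequalities at infinity.* Fix $N_u$ for each unit vector $u$ as in Lemma 2. Let $z\ne z'$, with $\ell$ and $\lambda$ as in (3). Integrating (3) against $\mu_j$ and passing to the limit gives
$$\ell(u)\,\Delta_u\ge0,\qquad\text{where}\quad\Delta_u=\frac{N_u(z)}{|u|_z}-\lambda\frac{N_u(z')}{|u|_{z'}}. \tag{7}$$
Put
$$W_u(z,z')=N_u(z)N_{-u}(z')-N_{-u}(z)N_u(z').$$
Then $W_u=|u|_z\big(\Delta_uN_{-u}(z')-\Delta_{-u}N_u(z')\big)$. Applying (7) to $u$ and to $-u$ gives
$$\ell(u)\,W_u(z,z')\ge0\quad\text{for all }u. \tag{8}$$

*Step 2: $N_v=N_{-v}$ for all but countably many $v$.* Call $v$ *good* if, from each side of $v$ on the circle, there is a sequence $u_j\to v$ with $u_j\ne v$ and $(N_{u_j},N_{-u_j})\to(N_v,N_{-v})$.

All but countably many directions are good. Indeed, fix a countable base for the space of pairs of normalized seminorms. If $v$ fails on one side, there are a basic set containing $(N_v,N_{-v})$ and a rational $\delta>0$ such that no $u\neq v$ within angle $\delta$ on that side has its pair in the set. For a fixed side, set and $\delta$, such directions are $\delta$-separated, hence finite in number.

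Suppose that $v$ is good and $N_v\ne N_{-v}$. These seminorms are not proportional. They both vanish at $(v,0)$, so they have no other independent common null vector. Hence
$$\theta(z)=\frac{N_v(z)}{N_v(z)+N_{-v}(z)}$$
is defined everywhere. It is a non-constant, locally Lipschitz function of $z\cdot v^\perp$ alone, where $v^\perp$ is a unit normal to $v$. The functions $N_{\pm v}(z)$ are convex. So there is a line $\mathcal L$ parallel to $v$ on which both are differentiable and $\partial_{v^\perp}\theta=\gamma$ for a constant $\gamma\ne0$.

Take any $z\in\mathcal L$ and $z'=z+tv$ with $t>0$, and let $u_j\to v$ be one of the two sequences. Put $h_j=t\,(u_j\cdot v^\perp)/(u_j\cdot v)$. The point $z'+h_jv^\perp$ differs from $z$ by a multiple of $u_j$, so
$$N_{\pm u_j}(z)=N_{\pm u_j}(z'+h_jv^\perp).$$

If convex functions $f_j$ on $\mathbb R$ converge pointwise to $f$ and $f$ is differentiable at $0$, then $(f_j(h_j)-f_j(0))/h_j\to f'(0)$. This follows by squeezing between the slopes on $[-\delta,0]$ and $[0,\delta]$. Therefore
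$$\frac{W_{u_j}(z,z')}{h_j}\longrightarrow\big(N_{-v}\,\partial_{v^\perp}N_v-N_v\,\partial_{v^\perp}N_{-v}\big)(z')=\gamma\,(N_v+N_{-v})^2(z')\ne0.$$

Let $\ell$ be the functional of the pair $z,z'$. By (8), $\gamma\,(u_j\cdot v^\perp)\,\ell(u_j)\ge0$ for large $j$, on both sides of $v$. So $\ell(v)=0$, and $\ell$ is a positive multiple of $u\mapsto\gamma\,(u\cdot v^\perp)$. This holds for every such pair on $\mathcal L$.

Now fix $u\ne\pm v$. By (8), $W_u(z,z+tv)$ has the same weak sign for all $z\in\mathcal L$ and $t>0$. The span of $\mathcal L\times\{1\}$ is a plane complementary to $(u,0)$. Applying (F) on this plane shows that $N_u$ and $N_{-u}$ are proportional, hence equal. Letting $u=u_j\to v$ gives $N_v=N_{-v}$, a contradiction.

*Step 3: the holonomy.* If $N_u=N_{-u}$, then (7) for $\pm u$ gives $\ell(u)\Delta_u=0$. So for each pair $z\ne z'$, all but countably many $u$ satisfy
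$$\frac{N_u(z)}{|u|_z}=\lambda(z,z')\,\frac{N_u(z')}{|u|_{z'}}. \tag{9}$$

Identity (4) is immediate for collinear points, so let $z_1,z_2,z_3$ be affinely independent. All but countably many $u$ satisfy (9) for each of the pairs $(z_1,z_2)$, $(z_2,z_3)$ and $(z_3,z_1)$. A normalized seminorm cannot vanish at all three points $(z_i,1)$. By (9), $N_u$ then vanishes at none of them. Multiplying the three identities gives
$$\lambda(z_1,z_2)\,\lambda(z_2,z_3)\,\lambda(z_3,z_1)=1.$$

Let such directions $u$ tend to $v=(z_2-z_1)/|z_2-z_1|$, and let $N$ be a subsequential limit of $N_u$. The three identities persist, so $N(z_i)\ne0$. Also $N(v,0)=0$, so $N(z_1)=N(z_2)$. Thus (9) gives $\lambda(z_1,z_2)=1/\tau(z_1,z_2)$. The same holds for the other two pairs, and (4) follows. ∎

**Proof of Theorem 1.** We first show that each property implies (4). Any three points lie in a latent plane, so Lemmas 1 and 3 are available.

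*(P1).* In each plane, the second alternative of Lemma 1 with $\xi_1=\xi_2=0$ is excluded. So (3) holds for every pair, and Lemma 3 applies.

*(P2).* We deduce (P1). The map $(z,y)\mapsto(z,\log^{\rm iso}_zy)$ is a continuous bijection of $\mathbb R^{2k}$, hence a homeomorphism by invariance of domain. Therefore
$$\mathcal Z=\Big\{(z,y_1,\dots,y_n):\sum_i\log^{\rm iso}_zy_i=0\Big\}$$
is homeomorphic to $\mathbb R^{kn}$. The graph of a continuous selection is closed in $\mathcal Z$. It is also open, by invariance of domain. So it is all of $\mathcal Z$, which is (P1).

*(P3).* Apply (2) with $\alpha=0$ to the field $-\log^{\rm iso}_{(\cdot)}y$. This gives (3) with $\ell=g_{z'}(\cdot,z'-z)$ and $\lambda=1/\tau(z,z')$. The functional $\ell$ is nonzero on every plane through $z$ and $z'$, so Lemma 3 applies.

*(P4).* Take fields $\xi^j$ with zeros $y_j\to\infty$. By (2), $|\xi^j_{z_1}|_{z_1}\ge\alpha\,d^{\rm iso}(y_j,z_1)\to\infty$. The iso-Lipschitz bound on the three sides of the triangle gives
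$$\xi^j_{z_1}=\tau(z_1,z_2)\,\tau(z_2,z_3)\,\tau(z_3,z_1)\,\xi^j_{z_1}+O(1).$$
Letting $j\to\infty$ gives (4).

Now put $c(z)=\tau(z,0)$. By (4), $\tau(z,z')=c(z)/c(z')$. Since $\tau$ is smooth off the diagonal, $c$ is smooth. The identity says that $|u|_z/c(z)$ is constant along every line in direction $u$. So $K=g/c^2$ is a Killing tensor, and $\partial_u\log|u|_{(\cdot)}=\partial_u\log c$. This gives the formula for the connection.

Finally, put $Q(z,y)=K_z(z-y,z-y)=K_y(z-y,z-y)$. For fixed $y$, this is a polynomial of degree at most two in $z$. The same is therefore true of
$$2K_z(u,u)=Q(z,u)+Q(z,-u)-2Q(z,0).\qquad∎$$

### B.2 Proofs of the results in Section 3.2

**Proof of Proposition 1.** As just shown, $K$ is a polynomial of degree at most two. We prove that it is constant. Then $G$ is a conformal diffeomorphism of $\mathbb R^d$ after a linear change of variables. Such a map is a similarity, by Liouville's theorem for $d\ge3$ and by the description of the automorphisms of $\mathbb C$ for $d=2$.

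*Step 1: $\det K$ is constant.* Otherwise this positive polynomial has even degree at least two. Then $\det K_{ru}\ge\delta r^2$ for some $\delta>0$, all large $r$, and all $u$ in an open set $\Theta$ of directions.

The function $f(x)=\log\log(e+\|x\|_2^2)$ tends to infinity and satisfies $\int\|\nabla f\|_2^d<\infty$. Put $\rho=c\,\|(\nabla f)\circ G\|_2$. Since $|\det DG|=c^d\sqrt{\det K}$, a change of variables gives $\int\rho^d\sqrt{\det K}\,dz<\infty$. Hence $\int^\infty\rho(ru)^d\,r^d\,dr<\infty$ for some $u\in\Theta$. By Hölder's inequality, $\int^\infty\rho(ru)\,dr<\infty$. But the Killing property gives
$$\Big|\frac d{dr}f(G(ru))\Big|\le\rho(ru)\,K_0(u,u)^{1/2}.$$
So $f(G(ru))$ stays bounded, which contradicts the properness of $G$.

*Step 2: curvature.* Let $K$ be any positive definite Killing tensor with constant determinant. Put $A_{ijl}=\partial_lK_{ij}$. The Killing property and the constancy of the determinant say that
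$$A_{ijl}+A_{jli}+A_{lij}=0,\qquad K^{ij}A_{ijl}=0. \tag{10}$$
For $d=2$, work at a point where $K=I$. The first identity gives $A_{111}=A_{222}=0$. The second then gives $A_{221}=A_{112}=0$, and the first gives $A_{121}=A_{122}=0$. So $K$ is constant. From now on let $d\ge3$.

By (10), the Christoffel symbols of $K$ are $\Gamma^l_{ij}=-K^{lq}A_{ijq}$, and $K^{ij}\Gamma^l_{ij}=0$. Also $\Gamma^l_{lj}=0$. Let $p$ be the squared $K$-norm of $A$. At a point where $K=I$, the scalar curvature is
$$K^{ij}\big(\partial_l\Gamma^l_{ij}-\Gamma^l_{iq}\Gamma^q_{lj}\big)=-(\partial_lK^{ij})\Gamma^l_{ij}-\sum A_{iql}A_{liq}=-p+\frac p2=-\frac p2.$$
Here $\sum A_{iql}A_{liq}=-p/2$ follows by contracting the first identity in (10) with $A$.

Suppose that $K_0=I$, and split $K=I+K^{(1)}+K^{(2)}$ into homogeneous parts. Positivity of $K$ and the quadratic term of $\log\det K=0$ give
$$K^{(2)}_z\succeq0,\qquad\operatorname{tr}K^{(2)}_z=\tfrac12\operatorname{tr}\big((K^{(1)}_z)^2\big). \tag{11}$$
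In particular, if $p$ vanishes at one point, then $K$ is constant.

The quadratic form of the conformal Laplacian is conformally covariant [15], and it is nonnegative for a flat metric. Since $c^2K$ is flat, the tensor in the proposition satisfies
$$\int p\,f^2\,dz\le\frac{8(d-1)}{d-2}\int K^{ij}\,\partial_if\,\partial_jf\,dz\qquad\text{for all }f\in C_c^\infty(\mathbb R^d). \tag{12}$$
Let $\mathcal Y$ be the set of non-constant, positive definite Killing tensors with constant determinant that satisfy (12). It remains to prove that $\mathcal Y$ is empty. Suppose that it is not.

*Step 3: an element of $\mathcal Y$ with many symmetries.* The group $H=\mathrm{Aff}(\mathbb R^d)\times\mathbb R_{>0}$ acts on the finite-dimensional space of Killing tensors by push-forward and scaling. It preserves $\mathcal Y$. The set
$$\mathcal X=\{K\in\mathcal Y:\ K_0=I,\ p(0)=1\}$$
is bounded by (11). It is closed, because a semidefinite limit with determinant one is definite and (12) passes to limits. So $\mathcal X$ is compact.

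The orbits of $H$ are semialgebraic. The frontier of a nonempty semialgebraic set has smaller dimension than the set [2, §2.8]. Hence the orbits are locally closed, and an orbit $\mathcal O=H\cdot K$ of least dimension in $\mathcal Y$ is closed in $\mathcal Y$. Fix such a $K$. Then $\mathcal O\cap\mathcal X$ is compact. The orbit map onto a locally compact orbit is open, so $\mathcal O\cap\mathcal X\subset\mathcal C\cdot K$ for some compact $\mathcal C\subset H$.

Since $p>0$ everywhere, for each $z$ there is $h_z\in H$ whose affine part sends $z$ to $0$ and for which $h_z\cdot K\in\mathcal X$. Write $h_z\cdot K=c_z\cdot K$ with $c_z\in\mathcal C$. Then $c_z^{-1}h_z$ fixes $K$, and its affine part sends $z$ into a compact set independent of $z$. Therefore the real algebraic group
$$\mathcal G=\{a\in\mathrm{Aff}(\mathbb R^d):a_*K\in\mathbb RK\}$$
acts cocompactly on $\mathbb R^d$.

*Step 4: contradiction.* View $\mathcal G$ inside $GL_{d+1}(\mathbb R)$. By Mostow's theorem [16], $\mathcal G=U\mathcal H$, where $U$ is a normal unipotent subgroup and $\mathcal H$ acts completely reducibly on $\mathbb R^{d+1}$. The invariant hyperplane $\mathbb R^d\times\{0\}$ has an $\mathcal H$-invariant complement, so $\mathcal H$ fixes a point $z_0\in\mathbb R^d$.

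If $a_*K=sK$, then $p\circ a^{-1}=p/s$. For $a\in\mathcal H$, evaluating at $z_0$ gives $s=1$. So $\mathcal H$ lies in the orthogonal group of $K_{z_0}$ and is bounded. The group $U$ acts unipotently on Killing tensors, so $s=1$ for $a\in U$ as well. Hence $U$ acts by $K$-isometries, and $U\cdot D=\mathbb R^d$ for some compact set $D$. It follows that $K$ is complete and that $p\ge p_0>0$.

The set $\mathcal A=\{a\in U:\operatorname{dist}_K(aD,D)\le1\}$ is a bounded set of matrices, since each of its elements maps a point of $D$ isometrically to a point of a fixed compact set. The $K$-ball $B(q)$ of integer radius $q$ about a point of $D$ lies in $\mathcal A^qD$. The elements of $U$ are simultaneously unitriangular, so the entries of matrices in $\mathcal A^q$ are $O(q^d)$. Thus the Lebesgue volume of $B(q)$ grows polynomially.

On the other hand, (12) extends to compactly supported Lipschitz functions. Applying it to $f=(1-\operatorname{dist}_K(\cdot,B(q))/q)_+$ gives
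$$p_0\operatorname{vol}B(q)\le\frac{8(d-1)}{d-2}\,q^{-2}\operatorname{vol}B(2q).$$
Iterating this inequality contradicts polynomial growth. So $\mathcal Y$ is empty. ∎

**Proof of Theorem 2.** If $\varphi$ is affine, then $g$ is constant and $w=\tau=1$. The iso-barycentre is the mean, and the fields $z\mapsto z-y$ are $1$-strongly iso-monotone and iso-$1$-Lipschitz. So (P1)–(P4) hold. The converse follows from Theorem 1 and Proposition 1. ∎

**Proof of Theorem 3.** If $g_z$ and $g_{z'}$ are not proportional, their restrictions to some plane through $z$ and $z'$ are not proportional. By connectedness, this plane contains points $z_1,\dots,z_J$ at which the restricted forms are pairwise non-proportional. We work in this plane.

Suppose that the first alternative of Lemma 1 holds. By Lemma 2, $\sum_j\ell_j(u)/|u|_{z_j}\ge0$ for all $u\neq0$. This sum is odd in $u$, so it vanishes identically.

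Put $u=(t,1)$. The quadratics $|u|_{z_j}^2$ have non-real roots, and no two of them share a root. Continue the identity analytically towards a root of the $j$-th quadratic. All other terms stay bounded, so $\ell_j(t,1)$ vanishes at that non-real root. Hence $\ell_j=0$ for every $j$, a contradiction.

The second alternative, with all $\xi_j=0$, gives the required data set. For the last assertion, if $k=d$ and all $g_z$ are proportional, then $\varphi$ is affine by Proposition 1. ∎

## C Supplementary material to Section 4

### C.1 Proofs of the results in Section 4.1

**Proof of Theorem 4.** *The weights.* By (5), $\kappa^{-1}\le w\le\kappa$. Put $\psi(z,v)=\log|v|_z$. Its derivative in $z$ along $a$ is
$$\frac{(DG\,v,\ D^2G[a,v])_2}{|v|_z^2},$$
which has absolute value at most $b|a|$. Differentiating this expression in $v$ along a unit vector gives at most $4\kappa b|a|/|v|$.

With $v=y-z$, we have
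$$w(z,y)=\int_0^1e^{\psi(z+tv,v)-\psi(z,v)}\,dt.$$
Differentiate the exponent in $z$ along a unit vector. The motion of the two base points contributes at most $2b$. The change of $v$ contributes at most $(4\kappa b/|v|)\cdot t|v|$. So $z\mapsto\log w(z,y)$ is $6\kappa b$-Lipschitz.

*The map $T$.* Translate so that the data have mean zero. Let $\pi$ be the probability vector proportional to $(w(z,y_i))_i$, so that $\pi_i\le\kappa^2/n$. For unit vectors $e,a$ and for $z$ different from the data points,
$$e\cdot DT(z)a=\operatorname{Cov}_\pi\big(e\cdot y_i,\ \partial_a\log w(z,y_i)\big).$$
The Cauchy–Schwarz inequality gives
$$|e\cdot DT(z)a|\le\Lambda\sqrt{e^\top\Sigma e},\qquad|e\cdot T(z)|\le\kappa\sqrt{e^\top\Sigma e}. \tag{13}$$

*Part 1.* By (13), $T$ is a contraction with constant $\Lambda\sigma_1$, so its fixed point is unique. Write $V=\bar w\,(T-\mathrm{id})$, where $\bar w\in[\kappa^{-1},\kappa]$ is the mean weight. An IRD step from $z$ to $z^+$ satisfies $w(z,z^+)(z^+-z)=rV(z)$. Hence
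$$z^+=(1-s)z+sT(z)\quad\text{for some }s\in[r\kappa^{-2},r\kappa^2]\subset(0,1].$$
The stated rate follows.

*Part 2.* Put $\varepsilon'=\varepsilon/\kappa^2$, $\Lambda_1=1+\Lambda\sigma_1$ and $\eta=\varepsilon'/(4\Lambda_1)$. It suffices to find $z$ with $|T(z)-z|\le\varepsilon'$.

Split $z=(a,\zeta)$ and $T=(T_1,T_2)$ along the first $m$ and the remaining principal directions. By (13), $|T|\le\kappa\sigma_1$, the map $T_2$ is $\frac12$-Lipschitz, and $T-\mathrm{id}$ is $\Lambda_1$-Lipschitz. So $T_2(a,\cdot)$ has a unique fixed point $\zeta(a)$, which is a $1$-Lipschitz function of $a$. The reduced residual
$$\Psi(a)=T_1(a,\zeta(a))-a$$
is $2\Lambda_1$-Lipschitz. By Brouwer's theorem it has a zero with $|a|\le\kappa\sigma_1$.

To *test* a point $a$, iterate $T_2(a,\cdot)$ from $0$. After $O(\log\chi)$ steps this gives $\zeta$ with $|\zeta-\zeta(a)|\le\eta$. Accept $(a,\zeta)$ if its residual is at most $\varepsilon'$. The vector $(T-\mathrm{id})(a,\zeta)$ is within $\varepsilon'/4$ of $(\Psi(a),0)$. So the test accepts whenever $a$ is within $\eta$ of a zero of $\Psi$.

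For $m=0$, one test suffices. For $m\ge2$, test all points of an $\eta$-net of the ball $|a|\le\kappa\sigma_1$. A cubic lattice provides such a net with $(C\chi)^m$ points, for an absolute constant $C$.

For $m=1$, we have $\Psi(-\kappa\sigma_1)\ge0\ge\Psi(\kappa\sigma_1)$. A rejected test has $|\Psi(a)|>3\varepsilon'/4$ and therefore reveals the sign of $\Psi(a)$. So bisection stops after $O(\log\chi)$ tests. ∎

### C.2 Proofs of the results in Section 4.2

**Proof of Theorem 5.** Implied constants depend only on $k$. Write the data as $y_j=Ru_j$ for $j=0,\dots,k$. Then
$$\sum_ju_j=0,\qquad u_i\cdot u_j=-\frac1k\ \ (i\ne j),\qquad\sum_ju_ju_j^\top=\frac{k+1}kI.$$
Define
$$\beta_j(z)=-\frac{2k}{(1-k^{-2})R}\,F(z)\cdot u_j,\qquad a_j=\Big(\frac k{k+1}+2\beta_j\Big)^{1/2},\qquad h_j(z)=\nu^{-1}a_j(z)\,e^{\mathrm i\nu\,u_j\cdot z}.$$
For large $R$ we have $a_j^2\ge1/2$ and $|\nabla a_j|=O(\nu/R)$. Let $h=(h_j)$, with values in $\mathbb C^{k+1}=\mathbb R^{2k+2}$. The decoder is $G(z)=(z,h(z))$, and
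$$g=I+\sum_ja_j^2u_ju_j^\top+\nu^{-2}\sum_j\nabla a_j\nabla a_j^\top=2I+2\sum_j\beta_ju_ju_j^\top+O(R^{-2}).$$
Thus $g=2I+O(1/R)$ everywhere, and $g=2I$ for $|z|\ge2$. This gives $\kappa=2$. Differentiating $h$ twice gives the bound on $b$.

Since $\sum_j\beta_j=0$, we have $|u_j|_z^2=2\big(1+(1-k^{-2})\beta_j\big)+O(R^{-2})$. Let $e=(y_j-z)/|y_j-z|$. For $|z|\le2$ we have $e=u_j+O(1/R)$, and so
$$\frac{\sqrt2}{|e|_z}=1+\frac kR\,F(z)\cdot u_j+O(R^{-2}).$$
For $|z|\ge2$, the left side equals $1$ and $F(z)=0$.

Every segment meets $\{|z|\le2\}$ in length at most $4$. So $d^{\rm iso}(z,y_j)=\sqrt2\,|y_j-z|+O(1/R)$. In both cases,
$$\log^{\rm iso}_zy_j=d^{\rm iso}(z,y_j)\,\frac e{|e|_z}=y_j-z+k\,(F(z)\cdot u_j)\,u_j+O(1/R).$$
Averaging over $j$ gives $V(z)=F(z)-z+O(1/R)$. The same estimates hold if the data are rounded by $O(1/R)$. ∎

**Proof of Corollary 1.** We use two known results on finding an $\varepsilon$-fixed point of a $\nu$-Lipschitz self-map $F_0$ of the unit ball in $\mathbb R^k$. They are usually stated for the cube, which is bi-Lipschitz equivalent to the ball.

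- For $k=2$, with $F_0$ given by a circuit and with $\nu$ and $1/\varepsilon$ in binary, the problem is PPAD-hard [5].
- For fixed $k\ge2$ and a suitable constant $\nu$, deterministic algorithms need $\Omega(\varepsilon^{-(k-1)})$ evaluations of $F_0$ in the worst case [4, 12].

We may assume that $\nu\ge1$ and $\varepsilon<1/12$. Extend $F_0$ by
$$\tilde F(z)=\vartheta(|z|)\,F_0\big(z/\max(1,|z|)\big),$$
where $\vartheta$ decreases linearly from $1$ at $5/4$ to $0$ at $3/2$ and is constant elsewhere. Interpolate the values of $\tilde F$ on a grid of mesh $\varepsilon/(C\nu)$ by a smooth product partition of unity. For a suitable $C=C(k)$, the result $F$ is supported in $\{|z|\le2\}$ and satisfies
$$|F|\le1,\qquad|F-\tilde F|\le\varepsilon,\qquad\operatorname{Lip}F=O(\nu),\qquad\|D^2F\|_\infty=O(\nu^2/\varepsilon).$$
Evaluating $F$ and its derivatives at a point takes $2^k$ evaluations of $F_0$.

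Apply Theorem 5 with $R=C_k/\varepsilon$. An $\varepsilon$-iso-barycentre $z$ satisfies $|\tilde F(z)-z|\le3\varepsilon$. So $|z|\le1+3\varepsilon$, and the projection of $z$ onto the unit ball is a $6\varepsilon$-fixed point of $F_0$. The flow is given by explicit formulas in $F$, which proves part 1.

For part 2, take $k=m$ and $\nu$ constant. Then $b=O_m(1)$ and every $\sigma_j$ equals $R/\sqrt m$. For small $\varepsilon$, the active dimension is $m$ and $\chi=\Theta_m(\varepsilon^{-3})$. Each query to the flow, its inverse or their derivatives is simulated by $2^m$ queries to $F_0$. ∎

### C.3 Proof of the result in Section 4.3

**Proof of Proposition 2.** Take the latent points $A=(0,0)$, $B=(0,2)$, $C=(4,0)$ and $D=(4,2)$. Let $M_{AB},M_{CD},M_{AC},M_{BD}$ be the midpoints of the sides of this rectangle. The Riemannian $2$-means solution is $\{A,B\},\{C,D\}$, with centroids $M_{AB}$ and $M_{CD}$.

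Consider the sixteen segments from a vertex to a midpoint. Each has length less than $5$, and any two share at most one point. Choose pairwise disjoint small discs, one centred on each segment, avoiding its endpoints and all the other segments.

In polar coordinates on each disc, let $G$ be a twist $(\rho,\theta)\mapsto(\rho,\theta+t\psi(\rho))$, where $\psi$ is a nonzero bump function supported away from the centre and the boundary. Outside the discs, let $G$ be the identity. This map is a smooth area-preserving diffeomorphism. The iso-length of each segment is a continuous unbounded function of its own parameter $t$. We may therefore prescribe the iso-distances as follows.

| | $M_{AB}$ | $M_{CD}$ | $M_{AC}$ | $M_{BD}$ |
|---|---|---|---|---|
| $A$ | 10 | 15 | 10 | 15 |
| $B$ | 10 | 5 | 5 | 10 |
| $C$ | 5 | 10 | 10 | 5 |
| $D$ | 15 | 10 | 15 | 10 |

The only iso-barycentre of two points is the point that halves the iso-length of the segment between them [9, Prop. 7]. For each side of the rectangle, this is its midpoint.

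The centroids $M_{AB},M_{CD}$ therefore produce the clusters $\{A,C\},\{B,D\}$, whose centroids are $M_{AC},M_{BD}$. These in turn produce $\{A,B\},\{C,D\}$, and the cycle repeats. ∎
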